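\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\title{ORDER-OPTIMAL NUMBERS OF SOURCES, RECEIVERS AND ILLUMINATIONS FOR PHASELESS SUPER-RESOLUTION WITH LATTICE ARRAYS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple illumination phaseless super-resolution, a one-dimensional spike train is lit by $L$ combinations of $T$ sources, and $R$ receivers record only magnitudes. Salehi, Jaganathan and Hassibi showed that three sources and five illuminations suffice for separated signals on a grid whose Fourier samples do not vanish. We determine what is needed to recover \emph{every} $k$-sparse signal. For sources and receivers on the half-wavelength lattice, the condition
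\[
\min(L,T)\gtrsim \max(1,k/T)\,\max(1,k/R)
\]
is necessary and sufficient, up to absolute constants. When phase is measured, the first factor on the right disappears. Thus a phaseless lattice array needs $\Theta(k^{2/3})$ antennas, where a coherent one needs $\Theta(k^{1/2})$. With a polylogarithmic factor more illuminations, we recover the first $2k$ Fourier samples of every $1/k$-separated signal, with noise amplification within a polylogarithmic factor of the best possible on the lattice. For arbitrary real positions and bounded power, a design below the threshold is unstable: up to a factor $O(\sqrt{kT})$, the noise it tolerates is exponentially small in the ratio by which the condition fails.
\end{abstract}

\noindent\textbf{Index Terms:} Super-resolution, phase retrieval, direction of arrival, diffraction imaging, sparse arrays.

\section{Introduction}

\emph{Super-resolution} recovers a sparse signal from a limited range of its Fourier transform \cite{CFG}. \emph{Phase retrieval} recovers a signal from the magnitudes of linear measurements. Many imaging systems face both problems, and masks can supply the missing information \cite{JSFEH,CTXH}. Salehi, Jaganathan and Hassibi \cite{SJH} observed that a mask can be produced by switching on several coherent sources at once. Each source contributes one complex exponential to the mask. A system of this kind has three costs: its sources, its receivers and its illuminations.

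The design of \cite{SJH} uses very few sources, but it assumes that no measured Fourier coefficient vanishes. This excludes periodic objects, for example. Other guarantees avoid such an assumption by using rich masks. Bandeira, Chen and Mixon \cite{BCM} recover every vector in $\CC^N$ from $O(\log N)$ masks, and semidefinite programming is now known to succeed with $O(\log N)$ random masks \cite{HL,CJWX}. These designs use order $N$ sources and all $N$ receivers. In the other direction, Iwen, Merhi and Perlmutter \cite{IMP} prove lower bounds on the noise amplification when the sources lie in a short interval. Their bounds do not cover sparse arrangements such as nested arrays \cite{PV}. To our knowledge, the trade-off among the three costs has not been determined.

We determine it, up to absolute constants, for one-dimensional lattice arrays and all sparse signals. We also find the optimal noise amplification for separated signals up to logarithmic factors, and we show that the lower bound persists off the lattice as an instability. The constants in our constructions are large and have not been optimized.

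Section 2 gives the model and the theorems. Section 3 draws the consequences for direction finding and diffraction imaging. Section 4 proves the theorems from two lemmas, whose proofs follow the references.

\section{Main Result}

A $k$-sparse signal is a measure $x=\sum_j x_j\delta_{t_j}$ with at most $k$ terms, where $t_j\in[0,1)$ and $x_j\in\CC$. Its \emph{field} is
\[
y(\xi)=\sum_j x_je^{2\pi\ii t_j\xi}.
\]
A \emph{design of size $(T,R,L)$} consists of a set $S\subset\mathbb R$ of at most $T$ sources, a set $P\subset\mathbb R$ of at most $R$ receivers, and at most $L$ weight vectors $d_r\in\CC^S$, one for each illumination. The data are the entrywise magnitudes $|Ay|$, where
\begin{equation}\label{model}
(Ay)[p,r]=\sum_{s\in S}d_r[s]\,y(p+s),\qquad p\in P .
\end{equation}
This is the Fourier sample at $p$ of $x$ times the mask $\sum_s d_r[s]e^{2\pi\ii st}$. In a \emph{lattice design}, $S$ and $P$ are sets of integers, of any diameter. A design \emph{identifies} a class of signals if two members with the same data always agree up to a global phase.

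The design of \cite{SJH} is a lattice design with $T=3$, $L=5$ and $P=\{-K,\dots,K\}$. It recovers a signal on a grid if the spikes are separated by a constant times $1/K$ and $y(-K),\dots,y(K)$ are all nonzero.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a set $I$ of integers, $y_I$ is the restriction of $y$ and $\|y\|_I=\|y_I\|$. Intervals of indices contain only integers. Put $\dist(u,v)=\min_{|\phi|=1}\|u-\phi v\|$. The letter $C$ denotes an absolute constant, which may change between occurrences.

Suppose a decoder maps the data $|Ay|+\nu$ to a vector $\hat y\in\CC^{2k}$. We say that it has \emph{noise amplification at most $\kappa$} if $Ay\ne0$ and
\begin{equation}\label{kappa}
\frac{\dist(\hat y,y_{[0,2k)})}{\|y\|_{[0,2k)}}\le\kappa\,\frac{\|\nu\|}{\|Ay\|}
\end{equation}
for all real noise vectors $\nu$ and all nonzero signals whose spikes are at least $1/k$ apart modulo $1$. Such a decoder emulates a coherent uniform array, so any coherent super-resolution method can be run on its output.

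\subsection{Contribution}

Throughout, $k\ge2$ and
\[
M=\min(L,T),\qquad \Gamma=\max(1,k/T),\qquad \Lambda=\Gamma\cdot\max(1,k/R).
\]

\begin{theorem}[Identifiability]\label{thm1}\leavevmode
\begin{enumerate}
\item If a lattice design of size $(T,R,L)$ identifies all signals supported on $\{0,\frac1k,\dots,\frac{k-1}k\}$, then $M\ge\Lambda/2$.
\item If $M\ge C\Lambda$, then some lattice design of size $(T,R,L)$, with consecutive receivers, identifies all $k$-sparse signals. No grid, separation or nonvanishing condition is needed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stability]\label{thm2}\leavevmode
\begin{enumerate}
\item Every decoder for a lattice design with at most $T$ sources has noise amplification at least $\sqrt\Gamma$.
\item Let $\lambda=\log(2\min\{k,T/\Lambda\})$. If $T\ge C\Lambda$ and $L\ge C\lambda^8\Lambda$, then some lattice design of size $(T,R,L)$, with consecutive receivers, has a decoder with noise amplification at most $C\lambda^5\sqrt\Gamma$.
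\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary positions]\label{thm3}
Take any design of size $(T,R,L)$ with real positions and $\|d_r\|\le1$ for all $r$. There are two signals on $\{0,\frac1k,\dots,\frac{k-1}k\}$, with orthonormal amplitude vectors, whose data differ in every entry by at most
\[
3\sqrt{kT}\;2^{-\Lambda/(80M)} .
\]
\end{theorem}

Our decoders solve $O(k)$ semidefinite programs, linear systems and eigenvalue problems, each of size polynomial in $k$. In Theorem \ref{thm1} the last step is Prony's method.

Since $\Lambda=\max\{1,k/T,k/R,k^2/(TR)\}$, Theorem \ref{thm1} can be read as a capacity formula. Once $M$ exceeds an absolute constant, the largest sparsity that a lattice design can identify is of order
\begin{equation}\label{cap}
\min\bigl\{\,RM,\ TM,\ \sqrt{TRM}\,\bigr\}.
\end{equation}
With phase, it is of order $RM$. Indeed, $A$ has rank at most $RM$. Conversely, receivers at $0,\dots,R-1$ and sources at $0,R,2R,\dots$, used one at a time, give $RM$ consecutive samples. So the loss of phase multiplies the threshold for $M$ by $\Gamma$.

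\section{Applications}

\subsection{Phaseless Direction of Arrival Estimation}

Place transmitters and receivers on a line, and measure positions in half wavelengths. A far-field target at angle $\vartheta$ is a spike at $t=(1+\sin\vartheta)/2$. The received signal is then \eqref{model}, up to known unimodular factors \cite{SJH}.

With phase, $N=T+R$ antennas identify order $N^2$ targets. This is the familiar gain of the sum coarray \cite{HK}. By \eqref{cap}, a phaseless lattice array identifies order $N^{3/2}$ targets and no more, however many illuminations it uses. The bound is attained when $T$, $R$ and $L$ are suitable constant multiples of $k^{2/3}$. At this point $\lambda$ is bounded, so Theorem \ref{thm2} loses no logarithms. The noise amplification is of order $k^{1/6}$, which is optimal for that number of transmitters.

Leaving the lattice cannot lower the exponent $2/3$ in a stable way. If $N\le k^{2/3-\epsilon}$, then $\Lambda/M\ge k^2/(T^2R)\ge k^{3\epsilon}$. Under unit power, Theorem \ref{thm3} gives two orthonormal scenes whose data differ by at most $3k\,2^{-k^{3\epsilon}/80}$ in every entry.

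\medskip\noindent\textbf{Remark:} Inequality \eqref{count} below shows that three lattice sources fail on some signal with at most $11$ spikes, spaced at multiples of $1/11$, for any number of receivers. Thus separation cannot replace the nonvanishing condition in \cite{SJH}.

\subsection{Coherent Diffraction Imaging (CDI)}

In planar CDI the sources are tilted beams and the receivers are pixels. Pixels are plentiful, so suppose $R\ge k$. For lattice designs with $L\ge C$, the threshold becomes
\[
T\gtrsim\sqrt k\qquad\text{and}\qquad TL\gtrsim k .
\]
Beams and exposures can therefore be traded against each other. Order $k$ beams need a bounded number of exposures, and order $\sqrt k$ beams need order $\sqrt k$ exposures. With much fewer beams, no number of exposures or pixels is enough. Theorem \ref{thm3} also covers oversampled detectors and arbitrary beam angles, and its bound is then at most $3\sqrt{kT}\,2^{-k/(80TM)}$. The hard objects are gratings: equally spaced scatterers with modulated amplitudes.

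\section{Proofs of Theorems \ref{thm1}--\ref{thm3}}

\subsection{Lower bounds}

All three lower bounds compare $y_1+y_2$ with $y_1-y_2$, using
\begin{equation}\label{pm}
\bigl||u+v|-|u-v|\bigr|\le2\min(|u|,|v|)\qquad(u,v\in\CC).
\end{equation}
This is the idea behind the complement property \cite{BCE,BCMN}. Call a signal on $\{0,\frac1k,\dots,\frac{k-1}k\}$ a \emph{grid signal}. On the integers, the fields of grid signals are exactly the $k$-periodic sequences. The vectors $d_r$ span a space of dimension at most $M$. Hence making all outputs of one receiver vanish takes at most $M$ linear conditions.

\begin{proof}[Proof of Theorem \ref{thm1}(1)]
The map $A$ must be injective on $k$-periodic sequences, so $k\le RM$. This gives $\Lambda\le M$ if $k\le T$.

Receivers that are congruent modulo $k$ record the same data, so we may keep at most $\min(R,k)$ of them. Each receiver $p$ reads at most $T$ residue classes, those of $p+S$. Some class $\alpha$ is therefore read by a set $E$ of at most $T\min(R,k)/k$ receivers. Let $y_1$ be the indicator of this class.

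Suppose $M|E|+1<k$. Then there is a nonzero $k$-periodic $y_2$ such that $y_2(\alpha)=0$ and $Ay_2$ vanishes at all receivers in $E$. The sequences $y_1\pm y_2$ are not proportional, yet by \eqref{pm} they have the same data. It follows that
\begin{equation}\label{count}
k-1\le MT\min(R,k)/k .
\end{equation}
If $k>T$, this gives $\Lambda=k^2/(T\min(R,k))\le Mk/(k-1)\le2M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}(1)]
A decoder with finite $\kappa$ is exact on noiseless data. Viewing the data of $2y$ as noisy data of $y$ shows that $\kappa\ge1$.

Now let $T\le k$. Let $e_\alpha$ be the indicator of $\alpha+k\ZZ$, and put $\Sigma=\sum_\alpha\|Ae_\alpha\|^2$. In each output coordinate, at most $T$ of the vectors $Ae_\alpha$ are nonzero. Write $y_\pm=e_\alpha\pm e_\beta$ and sum over ordered pairs. By \eqref{pm} and the parallelogram law,
\[
\sum_{\alpha\ne\beta}\bigl\||Ay_+|-|Ay_-|\bigr\|^2\le4(T-1)\Sigma,\qquad
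\sum_{\alpha\ne\beta}\max_\pm\|Ay_\pm\|^2\ge2(k-1)\Sigma .
\]
So for some pair, noise of relative size at most $\sqrt{2T/k}$ turns the data of one signal into the data of the other. The relative distance between the two fields is $\sqrt2$. Hence $\kappa\ge\sqrt{k/T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $m=\lfloor\Lambda/(80M)\rfloor$. A grid signal with a unit amplitude vector has outputs of modulus at most $\sqrt{kT}$. We may therefore assume $m\ge1$, and then $k^2\ge\Lambda\ge80$. If $k\le T$, then $k\ge80RM$, and we take two orthonormal signals in the kernel of $A$. So assume $k>T$.

Put $q=\lceil k/m\rceil$ and $D(\xi)=q^{-1}\sum_{j=0}^{q-1}e^{2\pi\ii j\xi/k}$. At distance at least $m$ from $k\ZZ$ we have $|D|\le k/(2qm)\le1/2$. Since $m(q-1)<k$, the function $D(\xi-\alpha)^m$ is the field of a grid signal for every real $\alpha$. It takes the value $1$, so its amplitude vector has norm at least $k^{-1/2}$. Normalize this vector, and call the resulting field $y_1$.

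Call a receiver \emph{lit} if it is within distance $m$ of $\alpha-s+k\ZZ$ for some $s\in S$. At every other receiver, $|Ay_1|\le\sqrt{kT}\,2^{-m}$. We now impose at most $k/2$ linear conditions on a second grid signal of unit norm, with field $y_2$, so that $Ay_2$ obeys this bound at the lit receivers.

If $R\le k$, averaging over $0\le\alpha<k$ gives an $\alpha$ with at most $2mTR/k$ lit receivers. We make $Ay_2$ vanish at all of them. This takes at most $2mMTR/k=2mMk/\Lambda\le k/2$ conditions.

If $R>k$, take any $\alpha$. We require each $k$-periodic function $f_r(\xi)=\sum_sd_r[s]y_2(\xi+s)$ to vanish to order $N=40m$ at every point of $\alpha-S$. This takes at most $40mMT=40mMk/\Lambda\le k/2$ conditions. Since $|f_r^{(N)}|\le(2\pi)^N\sqrt{kT}$, Taylor's theorem bounds $|f_r|$ at a lit receiver by
\[
\sqrt{kT}\,(2\pi m)^N/N!\le\sqrt{kT}\,(2\pi e/40)^N\le\sqrt{kT}\,2^{-m}.
\]

As $k/2+1<k$, the second amplitude vector can also be taken orthogonal to the first. By \eqref{pm}, the data of $(y_1\pm y_2)/\sqrt2$ differ by at most $\sqrt{2kT}\,2^{-m}$ in every entry. This is below the stated bound.
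\end{proof}

\subsection{The design}

The recovery has two steps. First, a nested arrangement of the sources determines certain filtered samples of $y$, with one unknown phase for each shift $j$. Second, the filters force these phases to agree.

\medskip\noindent\emph{Parameters.}
Both upper bounds assume $T\ge C\Lambda$. Put $T'=T/44$ and $R'=\max(1,R/5)$, and let
\[
a'=\max(1,32k/T'),\qquad c'=\max(1,32k/R'),\qquad b'=\frac{32k}{a'^2c'}=\frac{\min(32k,T')}{a'c'} .
\]
The product $a'c'$ lies between $\Lambda$ and an absolute constant times $\Lambda$. If $T'\le32k$, the hypothesis gives $b'\ge1$. Otherwise $b'=\min(32k,R')\ge1$. Let $a,b,c$ be the integer parts of $a',b',c'$, and put $n_0=a^2c$ and $n=bn_0$. Then
\begin{equation}\label{par}
2k\le n\le32k,\quad abc\le T',\quad a^2b\le R',\quad ac\le C\Lambda,\quad a\le C\Gamma,\quad b\le\min(32k,T/\Lambda).
\end{equation}

\noindent\emph{The pattern.}
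Repeat a nested array \cite{PV} with period $a^2$:
\[
S_0=\{s\in(-a^2,n_0):\ (s\bmod a^2)<a\ \text{ or }\ a\mid s\}.
\]
Each period has at most $2a-1$ points. So $|S_0|\le4ac$, and each integer lies in at most $2a$ of the translates $p+S_0$ with $0\le p<a^2$.

Any two points $l,l'\in[0,n_0)$ lie in a common translate. To see this, take $h\in[0,a)$ with $h\equiv l-l'\pmod a$, and take $p\in[0,a^2)$ with $p\equiv l-h\pmod{a^2}$. Then $l-p\equiv h\pmod{a^2}$, and $a$ divides $l'-p$.

\medskip\noindent\emph{The measurements.}
For a finitely supported filter $g$, put $(g\star y)(j)=\sum_sg[s]y(j+s)$. For a bank $G=(g_1,\dots,g_F)$, let $(Gy)(j)\in\CC^F$ collect the $F$ outputs. Our banks contain the unit impulse $\delta_0$ and are supported in an interval of at most $11b$ points. Let $J$ be $[0,b)$ or $[-b,4b)$. The second choice is used only when $b\ge2$.

We use Theorem 1.3 of Cand\`es and Li \cite{CL}, applied to a rescaled Gaussian matrix. For every $N$ there is a matrix $\Phi$ with $N$ columns, at most $CN$ rows and $\|\Phi\|\le1$ that has the following property. For all $v\in\CC^N$ and all real vectors $w$, a minimizer $\hat X$ of
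\begin{equation}\label{sdp}
\min_{X\succeq0}\ \bigl\|\operatorname{diag}(\Phi X\Phi^*)-(|\Phi v|^2+w)\bigr\|_1
\end{equation}
satisfies $\|\hat X-vv^*\|_F\le C\|w\|_1$.

The receivers form the interval $P=\{bp+j:0\le p<a^2,\ j\in J\}$. Receiver $\xi$ measures $|\Phi v_\xi|$, where
\[
v_\xi=\bigl((Gy)(\xi+bs)\bigr)_{s\in S_0}.
\]
Each row of $\Phi$ defines one illumination of the form \eqref{model}, the same for all receivers. By \eqref{par} there are at most $44abc\le T$ sources and at most $CF\Lambda$ illuminations. If $J=[0,b)$, there are $a^2b\le R$ receivers. Otherwise $b\ge2$ forces $R'=R/5$, and there are at most $5a^2b\le R$ receivers.

\medskip\noindent\emph{The first step.}
Define
\[
U_j(y)=\bigl((Gy)(bl+j)\bigr)_{0\le l<n_0},\qquad j\in J .
\]
We show how to compute, from $|Ay|+\nu$, vectors $\tilde U_j$ such that
\begin{equation}\label{step1}
\sum_{j\in J}\dist(\tilde U_j,U_j(y))^2\le C\|\nu\|^2 .
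\end{equation}

We need a rounding fact. Let $Y$ be Hermitian with $\|Y-vv^*\|_F\le\eta(2\|v\|+\eta)$, and let $\tilde v$ minimize $\|Y-\tilde v\tilde v^*\|_F$. Then $\delta=\dist(\tilde v,v)$ is at most $9\eta$. Indeed, expanding the square gives $\|\tilde v\tilde v^*-vv^*\|_F^2\ge\frac12(\|v\|^2+\|\tilde v\|^2)\delta^2$. Hence $\delta\max(\|v\|,\delta)\le2\sqrt2\,\eta(2\|v\|+\eta)$, which implies the claim.

Let $\nu_\xi$ be the noise at receiver $\xi$. Squaring the data there produces an error $w$ with $\|w\|_1\le\|\nu_\xi\|(2\|v_\xi\|+\|\nu_\xi\|)$. Solving \eqref{sdp} and rounding gives $\tilde v_\xi$ with $\eta_\xi:=\dist(\tilde v_\xi,v_\xi)\le C\|\nu_\xi\|$.

Fix $j$. By the covering property, each block $(l,l')$ of $U_j(y)U_j(y)^*$ is a block of $v_\xi v_\xi^*$ for some $\xi=bp+j$. Choose one such $p$ for every unordered pair, and copy the corresponding blocks of $\tilde v_\xi\tilde v_\xi^*$ into a Hermitian matrix $Y_j$. With $\epsilon_j^2=\sum_p\eta_{bp+j}^2$, we have
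\[
\|Y_j-U_j(y)U_j(y)^*\|_F^2\le\sum_p\eta_{bp+j}^2\bigl(2\|U_j(y)\|+\eta_{bp+j}\bigr)^2\le\epsilon_j^2\bigl(2\|U_j(y)\|+\epsilon_j\bigr)^2 .
\]
Rounding $Y_j$ gives $\tilde U_j$ within distance $9\epsilon_j$ of $U_j(y)$. Each receiver arises from at most five pairs $(p,j)$, so \eqref{step1} follows.

\subsection{Noiseless setting}

The second step must work with a bounded number of filters, even when their outputs vanish at many shifts. The filters also read samples outside the range to be recovered, and these samples are unknown. The following lemma handles both difficulties. It is proved in Section 5.

\begin{lemma}\label{exact}
For each $b\ge1$ there is a bank $G$ of at most $401$ filters, supported in $[-5b,5b]$ and containing $\delta_0$, with the following property. For every $\theta\in\CC^b$ there is $\theta_*\in\CC$ such that, for all sequences $y,z:\ZZ\to\CC$,
\[
(Gz)(j)=\theta_j\,(Gy)(j)\ \text{ for }0\le j<b\quad\Longrightarrow\quad z=\theta_*y\ \text{ on }[0,b).
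\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}(2)]
Use this bank and $J=[0,b)$. The design has at most $C\Lambda$ illuminations. By \eqref{step1}, $\tilde U_j=\phi_jU_j(y)$ for unknown unimodular numbers $\phi_j$. As in vectorial phase retrieval \cite{RDN}, we treat the phases as free complex unknowns. That is, we solve the homogeneous linear system
\[
U_j(z)=\theta_j\tilde U_j,\qquad 0\le j<b,
\]
for $\theta$ and the finitely many entries of $z$ that occur.

One solution has $z=y$. Given any solution, apply Lemma \ref{exact} to $y(bl+\cdot)$ and $z(bl+\cdot)$ for each $l<n_0$. The multipliers $\theta_j\phi_j$ do not depend on $l$, so neither does $\theta_*$. Thus $z=\theta_*y$ on $[0,n)$.

The system therefore determines $y_{[0,n)}$ up to a scalar. The outputs of $\delta_0$ give the modulus of each entry, so only a global phase remains. Since $n\ge2k$, Prony's method recovers the signal.
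\end{proof}

\subsection{Noisy setting}

Here $J=[-b,4b)$, and we replace the linear system by
\begin{equation}\label{eig}
\underset{z,\theta}{\text{minimize}}\ \sum_{j\in J}\|U_j(z)-\theta_j\tilde U_j\|^2\qquad\text{subject to}\quad\|z\|_{[0,n)}=1 .
\end{equation}
After the unconstrained variables are eliminated by least squares, this is an eigenvalue problem. Let $\tilde\alpha$ be the norm of those entries of $\tilde U_0,\dots,\tilde U_{b-1}$ that belong to the filter $\delta_0$. The estimate is $\tilde\alpha z_{[0,n)}$. The next lemma is proved in Section 6.

\begin{lemma}\label{stable}
There is an absolute constant $b_0\ge2$ such that the following holds for $b\ge b_0$ and $\mu=\log b$. There is a bank $G$ of at most $C\mu^8$ filters, supported in $(-5b,6b)$ and containing $\delta_0$, whose operator norm on $\ell_2(\ZZ)$ is at most $C\mu^3$. For every sequence $y$, if $\sum_{j\in J}\dist(\tilde U_j,U_j(y))^2\le\eta^2$, then every solution of \eqref{eig} satisfies
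\[
\dist(\tilde\alpha z_{[0,n)},\,y_{[0,n)})\le C\mu^2\eta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}(2)]
If $b\ge b_0$, use this bank. By \eqref{par}, $\mu\le C\lambda$. If $b<b_0$, replace $(b,c)$ by $(1,bc)$, which preserves \eqref{par}, and take $G=(\delta_0)$ and $J=\{0\}$. Then $U_0(y)=y_{[0,n)}$, and no second step is needed. In both cases there are at most $C\lambda^8\Lambda$ illuminations. By \eqref{step1} and Lemma \ref{stable}, the first $2k$ entries $\hat y$ of the estimate satisfy
\[
\dist(\hat y,y_{[0,2k)})\le C\lambda^2\|\nu\| .
\]

Each integer has at most $10a$ representations as $\xi+bs$ with $\xi\in P$ and $s\in S_0$. All samples used lie in $[-Ck,Ck]$. Hence $\|Ay\|\le C\sqrt a\,\lambda^3\|y\|_{[-Ck,Ck]}$. For a $1/k$-separated signal, the inequality of Montgomery and Vaughan \cite{MV} gives
\[
(|I|-k)\sum_j|x_j|^2\le\|y\|_I^2\le(|I|+k)\sum_j|x_j|^2
\]
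for every interval $I$. Therefore $\|Ay\|\le C\sqrt\Gamma\,\lambda^3\|y\|_{[0,2k)}$, and \eqref{kappa} holds with $\kappa=C\lambda^5\sqrt\Gamma$.
\end{proof}

\section{Proof of Lemma \ref{exact}}

For $b=1$ the filter $\delta_0$ suffices, so let $b\ge2$. Take $\delta_0$, together with $200$ generic \emph{long} filters on $[-5b,5b]$ and $200$ generic \emph{short} filters on $[-2b,2b]$.

Genericity is used through the following dimension count. Let $Z(\omega)$ be a matrix with $N$ columns whose entries are polynomials in $\omega\in\CC^m$, and let $\rho$ be an integer with $200\rho>m$. Then, for almost all $g_1,\dots,g_{200}\in\CC^N$,
\begin{equation}\label{gen}
\text{no $Z(\omega)$ of rank at least $\rho$ annihilates all of }g_1,\dots,g_{200}.
\end{equation}
Indeed, the tuples $(\omega,g_1,\dots,g_{200})$ that violate \eqref{gen} form a constructible set of dimension at most $m+200(N-\rho)<200N$. Its projection to the filters has measure zero. We apply \eqref{gen} to finitely many polynomial families, which depend only on $b$.

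\medskip\noindent\textbf{Case 1: no value is taken by more than $b/2$ of the $\theta_j$.}
We show that $y=z=0$ on $[0,b)$, so that any $\theta_*$ works.

At least $b^2/4$ pairs $j<j'$ have $\theta_j\ne\theta_{j'}$. So for some $h\in[1,b)$, the set
\[
E=\{j\in[0,b-h):\theta_j\ne\theta_{j+h}\}
\]
has more than $b/4$ elements. For $w\in\{2b,5b\}$, define
\[
Z_w[j,s]=z(j+s)-\theta_jy(j+s),\qquad 0\le j<b,\quad|s|\le w,
\]
and let $\rho_w$ be its rank. By hypothesis, $Z_{5b}$ annihilates the long filters and $Z_{2b}$ annihilates the short ones.

\medskip\noindent\emph{Claim.} If $\rho_w<b/8$, there is a nonzero filter $f$, supported in $[0,\min(16\rho_w,b-1)]$, such that $f\star y=0$ on $[-w+2b,w]$. The same holds for $z$, possibly with another filter.

To prove this, note that for $j\in E$ and $-w+b\le s\le w$,
\[
Z_w[j,s]-Z_w[j+h,s-h]=(\theta_{j+h}-\theta_j)\,y(j+s).
\]
So the windows $(y(j+s))_{-w+b\le s\le w}$, for $j\in E$, lie in the sum of the row spaces of two submatrices of $Z_w$. This sum has dimension at most $2\rho_w$. The windows of $z$ lie in it too, because $z(j+s)=Z_w[j,s]+\theta_jy(j+s)$.

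If $\rho_w=0$, the windows vanish and we take $f=\delta_0$. Otherwise, since $|E|>2\rho_w$,
\[
q:=\Bigl\lfloor\frac{|E|-1}{2\rho_w}\Bigr\rfloor\ge\frac{|E|}{4\rho_w}>\frac b{16\rho_w}.
\]
The set $E$ contains $q$ runs of $2\rho_w+1$ successive elements that overlap only at their endpoints. One run has diameter at most $\min(16\rho_w,b-1)$. Its windows are linearly dependent. If the run starts at $j_0$, the dependence gives a filter $f$ with $f\star y=0$ on $j_0+[-w+b,w]$. This interval contains $[-w+2b,w]$, which proves the claim.

\medskip\noindent\emph{The long filters.}
The matrix $Z_{5b}$ is a polynomial function of $23b$ parameters: $\theta$ and the values of $y$ and $z$ on $[-5b,6b)$. Since $200\lceil b/8\rceil>23b$, \eqref{gen} gives $\rho_{5b}<b/8$. By the claim, $f\star y=0$ on $[-3b,5b]$ for some nonzero $f$ supported in $[0,b)$.

\medskip\noindent\emph{The short filters.}
Put $\rho=\rho_{2b}$, so that $\rho\le\rho_{5b}<b/8$. The claim gives a nonzero $f'$, supported in $[0,\min(16\rho,b-1)]$, such that $v=f'\star y$ vanishes on $[0,2b]$. Moreover, $f\star v=f'\star(f\star y)$ vanishes on $[-3b,4b]$. This is a recurrence for $v$ of order less than $b$. Solve it forward using the last nonzero coefficient of $f$, and backward using the first. We obtain $v=0$ on $[-2b,4b]$.

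Scale $f'$ so that its last nonzero coefficient is $1$, and let $d\le16\rho$ be the index of that coefficient. Then $y_{[-2b,3b)}$ is a polynomial function of the other $d$ coefficients and of $d$ initial values. The same argument applies to $z$.

Suppose $\rho\ge1$, and select $\rho$ independent rows of $Z_{2b}$. They involve only $y$ and $z$ on $[-2b,3b)$, and $\rho$ of the $\theta_j$. They therefore form a matrix of rank $\rho$ in a polynomial family with at most $32\rho+32\rho+\rho<200\rho$ parameters. There are finitely many such families, indexed by the selected rows and the two orders $d$. This contradicts \eqref{gen}. Hence $\rho=0$, and the claim gives $y=z=0$ on $[0,2b]$.

\medskip\noindent\textbf{Case 2: $\theta_j=\theta_*$ on a set $E'$ with $|E'|>b/2$.}
Put $e=z-\theta_*y$, so that $Ge$ vanishes on $E'$. Define $\theta'_j=j+2$ for $j\in E'$, and $\theta'_j=1$ otherwise. Then $(Ge)(j)=\theta'_j(Ge)(j)$ for all $j\in[0,b)$, and no value is taken by more than $b/2$ of the $\theta'_j$. Case 1, applied to $(e,e,\theta')$, gives $e=0$ on $[0,b)$. \qed

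\section{Proof of Lemma \ref{stable}}

We build a bank that tolerates erasures, and then compare phases along an expander. This plan comes from the polarization method \cite{ABFM}, and the use of shifts with small Fourier bias comes from \cite{BCM}. Step 1 is related to the uniform estimates of \cite{CN}. Step 2 removes the influence of the unknown samples outside the range to be recovered.

\medskip\noindent\textbf{Step 1: filters with spread outputs.}
There is an absolute constant $\gamma_1>0$ with the following property. For each $1\le w\le b/2$ there is a bank $G_w$ of $F\le C\mu^2$ filters on $[0,w)$ such that, as operators on $\ell_2(\ZZ)$,
\begin{equation}\label{spread}
\|G_w^*G_w-\mathrm{Id}\|\le\tfrac1{20},\qquad\|1_BG_w\|\le\tfrac1{20}.
\end{equation}
The second bound holds for every set $B$ of at most $\gamma_1w/\mu$ points that lies in an interval of length $3w$.

Choose the coefficients as independent centered complex Gaussians of variance $1/(Fw)$. The operator $G_w^*G_w$ is a Fourier multiplier whose symbol is a trigonometric polynomial of degree less than $w$. At each point, the symbol is an average of $F$ independent exponential variables of mean $1$. By Bernstein's inequality, the sup norm of such a polynomial is at most twice its maximum modulus on $8w$ equispaced points. A union bound gives the first estimate with probability at least $3/4$ when $F\ge C\mu$.

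For the second estimate, the outputs on an interval of length $3w$ depend on at most $N=4w$ consecutive inputs. We may therefore use cyclic filtering on $\ZZ_N$. An \emph{atom of order $s$} is a vector with $s$ coefficients equal to $\pm s^{-1/2}$ in the orthonormal Fourier basis, and all others zero. There are at most $(2N)^s$ such atoms. For an atom $f$, put
\[
\Psi(f)=\max_{|B|\le\gamma_1w/\mu}\|1_BG_wf\| .
\]
Each vector $(G_wf)(j)$ has $F$ independent Gaussian entries of variance at most $1/(Fw)$. As $F\ge\log N$, we get $\mathbb E\max_j\|(G_wf)(j)\|\le C/\sqrt w$. Hence $\mathbb E\Psi(f)\le C\sqrt{\gamma_1/\mu}$.

Parseval's identity gives $\|g\star f\|^2\le(N/s)\|g\|^2$ for any filter $g$. So $\Psi(f)$ is a $2/\sqrt{sF}$-Lipschitz function of the standardized Gaussian coefficients. By Gaussian concentration and a union bound over all atoms of all orders, with probability at least $3/4$,
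\[
\Psi(f)\le C\bigl(\sqrt{\gamma_1/\mu}+\sqrt{\mu/F}\bigr)\quad\text{for every atom }f .
\]

Consider a unit vector with real Fourier coefficients, of moduli $u_1\ge\dots\ge u_N$, and set $u_{N+1}=0$. It is a combination of atoms with weights $\sqrt s\,(u_s-u_{s+1})$. These weights sum to
\[
\sum_su_s(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log N}.
\]
Splitting complex coefficients into real and imaginary parts, we obtain $\|1_BG_w\|\le C(\sqrt{\gamma_1}+\mu/\sqrt F)$. This proves \eqref{spread} when $\gamma_1$ is small and $F$ is a large multiple of $\mu^2$.

\medskip\noindent\textbf{Step 2: erasures.}
Let $G_\circ$ consist of $\delta_0$ and the banks $G_w$ for all powers of two $w\le b/2$. It has at most $C\mu^3$ filters and norm at most $C\sqrt\mu$. Put $q=\lfloor\gamma b/\mu^2\rfloor$, where $\gamma$ is a small absolute constant. Choose $b_0$ so that $q\ge1$ and $\mu\ge1$ for all $b\ge b_0$. We claim that, for every sequence $e$ and every $B\subset J$ with $|B|\le9q$,
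\begin{equation}\label{erase0}
\|e\|_{[0,b)}\le5\,\|G_\circ e\|_{J\setminus B}.
\end{equation}

Let $t$ be the least integer with $2^t>b$. Consider an interval $I$ of length $2^{t+1}-2$ that starts at some $j_0\in(-b,0]$. Then $[0,b)\subset I\subset J$. Cut $I$ into $2t$ consecutive pieces of lengths
\[
1,2,4,\dots,2^{t-1},2^{t-1},\dots,4,2,1 .
\]
For a piece $Q$ of length $2w$, put $Q'=Q-[0,w)$ and $Q''=Q+(-w,w)$. Both sets lie in the union of $Q$ and its two neighbors. For the two singletons, put $Q'=Q''=Q$.

If $j_0$ is uniformly random, then $\mathbb E|B\cap Q'|\le9q|Q'|/b$ for each piece. So we can fix $j_0$ such that
\[
\sum_Q\frac{|B\cap Q'|}{|Q'|}\le\frac{18tq}b\le\frac{C\gamma}\mu .
\]
For small $\gamma$, the two singletons then avoid $B$, and $|B\cap Q'|\le\gamma_1w/\mu$ for every other piece. On such a piece,
\[
1_Qe=1_Q(\mathrm{Id}-G_w^*G_w)1_{Q''}e+1_QG_w^*1_{Q'\cap B}G_w1_{Q''}e+1_QG_w^*1_{Q'\setminus B}G_we .
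\]
By \eqref{spread} and $\|G_w\|\le2$,
\[
\|e\|_Q\le\tfrac3{20}\|e\|_{Q''}+2\|G_\circ e\|_{Q'\setminus B}.
\]
This also holds on the singletons, because of the filter $\delta_0$. The sets $Q''$ lie in $I$ and cover each point at most three times. Hence
\[
\|e\|_I\le\tfrac{3\sqrt3}{20}\|e\|_I+2\sqrt3\,\|G_\circ e\|_{J\setminus B},
\]
which proves \eqref{erase0}.

Now define $W_i(e)=((G_\circ e)(bl+i))_{0\le l<n_0}$. Apply \eqref{erase0} to each $e(bl+\cdot)$ and add the squares. This gives
\begin{equation}\label{erase}
\|e\|_{[0,n)}\le12\sqrt b\,\max_{i\in J\setminus B}\|W_i(e)\|\qquad\text{whenever }|B|\le9q .
\end{equation}

\noindent\textbf{Step 3: the shifts.}
Sample $\lceil C\mu(b/q)^2\rceil$ independent uniform residues modulo $5b$. By Hoeffding's inequality, with positive probability every nontrivial character has sample mean of modulus less than $q/(5b)$. Fix such a sample. If $Y,Y'\subset\ZZ_{5b}$ each have at least $q$ elements, Parseval's identity shows that the sample mean of $|(Y+h)\cap Y'|$ is greater than
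\[
\frac{|Y||Y'|}{5b}-\frac q{5b}\sqrt{|Y||Y'|}\ge0 .
\]
Let $H$ consist of $0$ and the integers in $(-5b,5b)$ that are congruent to a sampled residue or its negative. Then $|H|\le C\mu^5$, and
\begin{equation}\label{exp}
(Y+H)\cap Y'\ne\emptyset\qquad\text{for all }Y,Y'\subset J\text{ with }|Y|,|Y'|\ge q .
\end{equation}
Let $G$ consist of the shifts of $G_\circ$ by the elements of $H$, so that $U_j(e)=(W_{j+h}(e))_{h\in H}$. This bank has the size, support and norm stated in the lemma.

\medskip\noindent\textbf{Step 4: the decoder.}
Put $\alpha=\|y\|_{[0,n)}$. Then $|\tilde\alpha-\alpha|\le\eta$, so the error is always at most $2\alpha+\eta$. We may therefore assume that $\alpha>0$ and that $\mu^2\eta/\alpha$ is below a small absolute constant. Rescale so that $\alpha=1$.

The phases of the $\tilde U_j$ can be absorbed into the $\theta_j$. So we may assume $\sum_j\|\tilde U_j-U_j(y)\|^2\le\eta^2$. Taking $z=y$ and $\theta_j=1$ shows that the minimum in \eqref{eig} is at most $\eta^2$. Let $(z,\theta)$ be a minimizer, and put $\sigma=\eta/\sqrt q$ and $\omega_j=1+|\theta_j|$.

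Call $j\in J$ \emph{clean} if both $\|\tilde U_j-U_j(y)\|$ and $\|U_j(z)-\theta_j\tilde U_j\|$ are at most $\sigma$. At most $2q$ indices are not clean. For clean $j$,
\begin{equation}\label{clean}
\|W_i(z)-\theta_jW_i(y)\|\le\omega_j\sigma\qquad\text{for all }i\in j+H .
\end{equation}
Let $X$ be the $6q$ clean indices $i$ with the largest values of $\|W_i(y)\|$, and let $\tau$ be the smallest of these values. Apply \eqref{erase} to $y$, erasing $X$ and the indices that are not clean. This gives $\tau\ge1/(12\sqrt b)$, and hence $\sigma/\tau\le C\mu\eta$.

Join distinct $j,j'\in X$ when $j'-j\in H$. We find a large ball of small radius in this graph by the standard ball-growing argument. Grow a ball about any vertex until the next step would at most double its size. This happens at a radius at most $D:=\log_2(6q)\le C\mu$. Record the ball, delete it and its neighbors, and repeat in the remaining graph. The recorded balls are disjoint, no edge joins two of them, and together they have at least $3q$ vertices. If each had fewer than $q$ vertices, they could be divided into two groups of at least $q$ vertices each, contrary to \eqref{exp}. So some recorded ball $X'$ has at least $q$ vertices. Let $\theta_*$ and $\omega_*$ be the values at its center.

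For adjacent $j,j'\in X$, use \eqref{clean} for both indices with $i=j'$. This gives
\[
|\theta_j-\theta_{j'}|\le(\omega_j+\omega_{j'})\,\sigma/\tau .
\]
Thus $\omega$ grows by a factor of at most $(1+\sigma/\tau)/(1-\sigma/\tau)$ along each edge. Since $D\sigma/\tau\le C\mu^2\eta$ is small, every $j\in X'$ satisfies
\[
\omega_j\le2\omega_*,\qquad|\theta_j-\theta_*|\le4D\omega_*\sigma/\tau .
\]

By \eqref{exp}, fewer than $q$ indices of $J$ lie outside $X'+H$. Let $B$ consist of these, of $X$, and of the indices that are not clean. Then $|B|\le9q$. Each $i\in J\setminus B$ satisfies $\|W_i(y)\|\le\tau$ and lies in $j+H$ for some $j\in X'$. So \eqref{clean} gives $\|W_i(z-\theta_*y)\|\le(2+4D)\omega_*\sigma$. By \eqref{erase},
\[
\|z-\theta_*y\|_{[0,n)}\le C\mu^2\eta\,(1+|\theta_*|).
\]
Both $z$ and $y$ have norm $1$ on $[0,n)$, so the left side is at least $\bigl|1-|\theta_*|\bigr|$. Since $\mu^2\eta$ is small, it follows that $|\theta_*|\le3$, and then that $\dist(z_{[0,n)},y_{[0,n)})\le C\mu^2\eta$. Multiplying $z$ by $\tilde\alpha$ adds at most $\eta$ to the error. \qed

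\end{document}
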